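# Lower Bounds for Back-propagation à la Moreau

Claude

*Autonomous unpublished manuscript*

## Abstract

Roulet and Harchaoui proposed to replace the gradient-vector products of back-propagation by Moreau gradients or regularized inverses of the layers. We determine what this can save in the worst case when seeking an $\varepsilon$-stationary point of a composition of Lipschitz, smooth maps. Every layer subproblem may be solved globally, at any stepsize and at unit cost. For small $\varepsilon$ and randomized algorithms with dimension-free budgets, we find the optimal number of calls to each layer, up to numerical factors, in terms of the constants of the layers. Exact subproblems remove the curvature of the first layer from that layer's count, and they change no other count. For smooth nonexpansive dynamical systems of horizon $\tau$, the optimal total in the same regime is of order $\tau^3/\varepsilon^2$. It is attained by Moreau steps on the parameters and ordinary gradients on the states.

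## Introduction

We study the search for a point $w$ with $\|\nabla F(w)\|\le\varepsilon$, where
$$F=h\circ\varphi_\tau\circ\dots\circ\varphi_1,\qquad F(0)-\inf F\le\Delta. \tag{1}$$
Here $\tau\ge1$, we write $\varphi_{\tau+1}=h$, and each $\varphi_t$ is $\ell_t$-Lipschitz and $L_t$-smooth, with $\ell_t>0$ and $L_t\ge0$. Set
$$\ell=\prod_{s=1}^{\tau+1}\ell_s,\qquad \Lambda_t=L_t\prod_{s<t}\ell_s^2\prod_{s>t}\ell_s,\qquad S_t=\sum_{s\ge t}\Lambda_s .$$
The term $\Lambda_t$ bounds the curvature that layer $t$ contributes to $F$. Thus $F$ is $S_1$-smooth, and gradient descent needs $O(S_1\Delta/\varepsilon^2)$ forward and backward passes.

Roulet and Harchaoui (2020) let each step of the backward pass solve a regularized minimization problem on one layer. Their framework includes target propagation (Lee et al., 2015) and proximal back-propagation (Frerix et al., 2018). For a single composition with convex $h$, they state a rate from which $\Lambda_1$ has disappeared. One may hope that larger stepsizes or better inner solvers would also remove $\Lambda_2,\Lambda_3,\dots$

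We show that they cannot. For small $\varepsilon$ and unrestricted dimensions, the optimal worst-case counts are as follows, up to numerical factors. Each entry is optimized separately.

| Access to the layers | Calls to $\varphi_1$ | Calls to $\varphi_t$, $t\ge2$ |
|---|---|---|
| Values and gradient-vector products | $S_1\Delta/\varepsilon^2$ | $S_t\Delta/\varepsilon^2$ |
| In addition, global Moreau gradients and regularized inverses | $S_2\Delta/\varepsilon^2$ | $S_t\Delta/\varepsilon^2$ |

The difficulty is that the second oracle is not local. On the usual hard functions, one Moreau step with a large stepsize solves the problem. We add a saddle in two auxiliary coordinates, which vanish on the range of the first layer. The saddle does not affect $F$, but it forces every global solution of a subproblem to be a short proximal step on the hard function.

**Related work.** The closest lower bound is that of Colin et al. (2019). They show that depth multiplies the cost of finding a stationary point, for algorithms that stay in the span of forward values and gradient-vector products. Their only regularity assumption is the smoothness of $F$. We borrow their idea of splitting a hard function so that progress must cross the layers. Our bound covers global subproblem solvers and arbitrary randomized queries, and it is sharp in the constants of every layer.

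Chains of gated coordinates, the radial compression of queries and random rotations are taken from Carmon et al. (2020). The split into odd and even links appears in the proximal lower bounds of Woodworth and Srebro (2016). Recent proximal lower bounds treat convex regularizers (Hamaguchi et al., 2026) and finite-sum minimax problems (Peng et al., 2026). These results concern sums, and we know of none for global regularized inverses of layers. To keep our chain Lipschitz we cut it into blocks, each activated by average progress in the previous one, as Kornowski (2026) and Li and Pan (2026) do for nonsmooth functions. Our way of selecting the active block resembles the smoothed progress indicator of Arjevani et al. (2023).

The upper bounds combine the standard forward-backward descent argument (Attouch et al., 2013) with stale adjoints (Huo et al., 2018), in the spirit of gradient sliding (Lan, 2016).

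**Notations.** Norms are Euclidean or spectral unless indicated. The gradient $\nabla\varphi$ is the transposed Jacobian, and $\nabla^2g[d]=d^\top\nabla^2g\,d$. The letters $c,C$ denote positive numerical constants that may change from line to line. The symbols $\asymp$ and $O$ hide only such constants.

## 1 Complexity of Layerwise Oracles

### 1.1 Oracles

**Calls.** An *exact call* to $\varphi_t$ takes vectors $x,\lambda$ and a scalar $\kappa\ge0$. It returns $\varphi_t(x)$, $\nabla\varphi_t(x)\lambda$ and a global minimizer of
$$u\mapsto\lambda^\top\varphi_t(u)+\tfrac12\|u-x\|^2+\tfrac\kappa2\|\varphi_t(u)-\varphi_t(x)\|^2. \tag{2}$$
A minimizer $u$ exists because $\varphi_t$ is Lipschitz. An instance includes a measurable rule for choosing it.

In the terminology of Roulet and Harchaoui (2020), $x-u$ is the Moreau gradient when $\kappa=0$. It is the augmented Moreau gradient, a regularized inverse, when $\kappa>0$. The stepsize is absorbed in $\lambda$ and is unrestricted. A *gradient call* returns only $\varphi_t(x)$ and $\nabla\varphi_t(x)\lambda$.

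**Algorithms.** Fix $(\ell_t,L_t)_t$, $\Delta$ and $\varepsilon$, and consider all instances (1) in all dimensions. An algorithm knows the constants and the dimensions. It makes adaptive, possibly randomized calls in any order, then outputs a point $\hat w$. We require its total number of calls to have a bound independent of the dimensions. This bound may be arbitrarily large.

An algorithm *succeeds* if, on every instance, $\|\nabla F(\hat w)\|\le\varepsilon$ with probability at least $2/3$. Let $N_t^{\rm ex}$ and $N_t^{\rm gr}$ be the smallest worst-case numbers of calls to $\varphi_t$ among successful algorithms that use exact calls and gradient calls, respectively.

### 1.2 Main Results

**Theorem 1.1.** *Let $2\le t\le\tau+1$ and $S_t>0$. For every algorithm using exact calls, there is an instance on which the following holds with probability at least $9/10$. Either $\|\nabla F(\hat w)\|>\varepsilon$, or each of $\varphi_1,\dots,\varphi_t$ receives at least*
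$$\Big\lfloor c\min\Big\{\frac{S_t\Delta}{\varepsilon^2},\frac{\ell^4}{\varepsilon^4}\Big\}\Big\rfloor$$
*calls. If $\Lambda_{\tau+1}\le\Lambda_1$, the same holds for an instance with convex $h$, with the count $\lfloor c\min\{S_t\Delta,\ell^2\}/\varepsilon^2\rfloor$.*

Say that $\varepsilon$ is *small for* $S>0$ if $\varepsilon\le c_0\min\{\sqrt{S\Delta},\ell^2/\sqrt{S\Delta}\}$, where $c_0$ is a sufficiently small numerical constant.

**Theorem 1.2.** *For $1\le t\le\tau+1$,*
$$N_t^{\rm gr}\asymp\frac{S_t\Delta}{\varepsilon^2},\qquad N_t^{\rm ex}\asymp\frac{S_{\max\{t,2\}}\Delta}{\varepsilon^2},$$
*provided that $\varepsilon$ is small for $S_t$ and for $S_{\max\{t,2\}}$, respectively.*

Sec. 2 gives the upper bounds. Sec. 3 builds the hard function, and Sec. 4 proves both theorems. Sec. 5 treats systems with parameters in every layer.

## 2 Lazy Back-propagation with One Moreau Step

**Descent.** We first record the effect of a proximal step on an approximate model.

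**Lemma 2.1.** *Let $F,g$ be continuously differentiable and $S>0$. Suppose that $\|\nabla F(u)-\nabla g(u)\|\le\varepsilon/16+S\|u-w\|$ for all $u$. Let $w^+$ minimize $g+S\|\cdot-w\|^2$, and set $\delta=\|w^+-w\|$. If $\delta\le\varepsilon/(4S)$, then $\|\nabla F(w^+)\|\le\varepsilon$. Otherwise $F(w^+)\le F(w)-\varepsilon\delta/16$.*

*Proof.* We have $\|\nabla g(w^+)\|=2S\delta$, so $\|\nabla F(w^+)\|\le3S\delta+\varepsilon/16$. We also have $g(w^+)\le g(w)-S\delta^2$. Integrating $\nabla F-\nabla g$ along the segment gives $F(w^+)-F(w)\le-S\delta^2/2+\varepsilon\delta/16$. Both claims follow. ∎

**Algorithm.** Assume $S_2>0$. Choose radii $r_2\le\dots\le r_{\tau+1}$ in $2^{\mathbb Z}$ with $\sum_{s\ge2}\Lambda_sr_s\le\varepsilon/16$. Start from $w=0$, path length $p=0$, depth $m=\tau+1$ and $\lambda_{\tau+1}=1$. Repeat the following steps.

1. Set $x_0=w$ and compute $x_s=\varphi_s(x_{s-1})$ for $1\le s<m$. Update $\lambda_{s-1}=\nabla\varphi_s(x_{s-1})\lambda_s$ for $s=m,\dots,2$, keeping the other adjoints.
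2. With one exact call, find $w^+\in\operatorname{argmin}_u\{\lambda_1^\top\varphi_1(u)+S_2\|u-w\|^2\}$. Set $\delta=\|w^+-w\|$.
3. If $\delta\le\varepsilon/(4S_2)$, output $w^+$.
4. Let $m$ be the largest $s$ such that $(p,p+\delta]$ contains a multiple of $r_s$, or $m=1$ if there is none. Set $w\leftarrow w^+$ and $p\leftarrow p+\delta$.

**Lemma 2.2.** *The algorithm outputs an $\varepsilon$-stationary point. It makes at most $2+128S_2\Delta/\varepsilon^2$ calls to $\varphi_1$, and at most $2+32\Delta/(\varepsilon r_s)$ gradient calls to each $\varphi_s$ with $s\ge2$.*

*Proof.* Each radius divides the next. Hence $\lambda_{s-1}$ is updated initially, and then exactly when $p$ reaches or passes a new multiple of $r_s$. The iterate $w^{[s]}$ at its last update therefore satisfies $\|w-w^{[s]}\|\le r_s$.

Every update of an adjoint also updates the earlier ones. So $\lambda_1$ is the product of the gradients of $\varphi_2,\dots,\varphi_{\tau+1}$, where that of $\varphi_s$ is evaluated on the forward pass from $w^{[s]}$. Replacing these factors one at a time gives
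$$\|\nabla F(u)-\nabla\varphi_1(u)\lambda_1\|\le\sum_{s\ge2}\Lambda_s\|u-w^{[s]}\|\le\varepsilon/16+S_2\|u-w\|.$$
Apply Lemma 2.1 with $g=\lambda_1^\top\varphi_1$. The nonfinal steps have total length at most $16\Delta/\varepsilon$, and each is longer than $\varepsilon/(4S_2)$. A layer is called at most twice in an iteration that visits it. The counts follow. ∎

## 3 A Hard Function for Global Subproblems

### 3.1 A Saddle Caps the Stepsize

Let $Z=\mathbb R^{2D}\times\mathbb R^2$, with elements $z=(z_\circ,z_+,z_-)$. For $R>0$, define
$$n(z)=\sqrt{1+\|z\|^2/R^2},\qquad\rho(z)=z/n(z),\qquad\omega(z)=R^2n(z).$$
Writing $v=\rho(z)$, we have $\|v\|<R$, $n^{-2}=1-\|v\|^2/R^2$, $\nabla\omega=\rho$ and $\nabla\rho=(\mathrm{Id}-vv^\top/R^2)/n$.

For a continuously differentiable $p$, $K>0$ and $\gamma\in\mathbb R$, consider
$$g(z)=p(v_\circ)+\tfrac K2(v_+^2-v_-^2)+\gamma\,\omega(z). \tag{3}$$
With $\zeta=(\nabla p(v_\circ),Kv_+,-Kv_-)$, its gradient is
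$$\nabla g(z)=\nabla\rho(z)\zeta+\gamma v=\frac\zeta n+\Big(\gamma-\frac{v^\top\zeta}{nR^2}\Big)v. \tag{4}$$

The next lemma holds for any outer function $q$, and so for any stepsize of either sign. It is analogous to the multiplier condition for global solutions of trust-region problems (Moré and Sorensen, 1983).

**Lemma 3.1.** *Let $q:\mathbb R\to\mathbb R$ be continuously differentiable, and let $z$ globally minimize $\frac12\|z-\bar z\|^2+q(g(z))$. Then $v=\rho(z)$ satisfies*
$$v_\circ=\bar z_\circ/\alpha-\eta\nabla p(v_\circ)\qquad\text{for some }\alpha>0\text{ and }|\eta|\le1/K.$$

*Proof.* By (4), the objective has gradient $\alpha v+\beta\zeta-\bar z$, where
$$\beta=\frac{q'(g(z))}{n},\qquad\alpha=n+q'(g(z))\Big(\gamma-\frac{v^\top\zeta}{nR^2}\Big)$$
are continuous in $z$. Its derivative in $z_+$ is $(\alpha+K\beta)v_+-\bar z_+$. We claim that $\alpha+K\beta\ge0$ at the minimizer.

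Suppose $z_+\ne0$. Flipping the sign of $z_+$ preserves $g$ and changes the objective by $2z_+\bar z_+$, which must be nonnegative. Stationarity gives $(\alpha+K\beta)v_+z_+=z_+\bar z_+\ge0$, and $v_+z_+>0$.

Suppose $z_+=0$. Stationarity gives $\bar z_+=0$. If $\alpha+K\beta<0$, the derivative in $z_+$ is negative for small $z_+>0$, contradicting minimality.

The same argument in $z_-$ gives $\alpha-K\beta\ge0$, so $\alpha\ge K|\beta|$. Since $\alpha=n$ when $\beta=0$, we have $\alpha>0$ in all cases. Stationarity in $z_\circ$ gives the result with $\eta=\beta/\alpha$. ∎

### 3.2 A Long Chain with a Small Gradient

A chain with $MT$ links usually has Lipschitz constant of order $\sqrt{MT}$. We need order $\sqrt T$. We therefore use $M$ blocks of $T$ links, with a second vector $\xi$ that selects the active block.

**Gates.** Fix three smooth nondecreasing functions.

- The function $\sigma$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.
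- The function $\Phi(x)=1/(1+e^{-x})$ satisfies $\Phi'\ge1/6$ on $[-1,1]$.
- The function $\Psi$ vanishes on $(-\infty,1/4]$, is constant on $[2,\infty)$, and satisfies $\Psi'\ge1+3\sigma'$ on $[1/2,1]$.

**Chain.** Let $1\le M\le T$ be integers with $T$ divisible by $4$, and let $D>MT+1$. For $a,b,\xi\in\mathbb R^D$, write $a_{i,j}=a_{(i-1)T+j}$ for $1\le i\le M$ and $1\le j\le T$, and likewise for $b$. With the conventions $\sigma(a_{i,0})=\sigma(\xi_0)=1$, define
$$k_i=\frac2T\Big[\sum_{j\text{ odd}}\sigma(a_{i,j-1})\Phi(a_{i,j})+\sum_{j\text{ even}}\sigma(b_{i,j-1})\Phi(b_{i,j})\Big],$$
$$\pi_i=\sigma(\xi_{i-1})\prod_{j=i}^M(1-\sigma(\xi_j)),\qquad f_i=k_i+\sigma(k_i)\Phi(\xi_i)\in[0,3],$$
$$P(a,b,\xi)=\sum_{i=1}^M\pi_if_i+\sum_{j=1}^M\Psi(\xi_j).$$
Consider independent Bernoulli trials with parameters $\sigma(\xi_1),\dots,\sigma(\xi_M)$. Then $\pi_i$ is the probability that the last success has index $i-1$, where index $0$ means no success.

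**Stages.** Write each integer $0\le\nu<MT/4$ as $\nu=(i-1)T/4+j$ with $0\le j<T/4$. Set $I_\nu=i-1$ and $J_\nu=(i-1)T+j$. Let $J^a_\nu$ be the odd element and $J^b_\nu$ the even element of $\{J_\nu,J_\nu+1\}$. The *hidden coordinates* at stage $\nu$ are
$$a_l\ \ (J^a_\nu<l\le MT),\qquad b_l\ \ (J^b_\nu<l\le MT),\qquad\xi_l\ \ (I_\nu<l\le M).$$

**Lemma 3.2.** *There is a numerical constant $C_1\ge1$ such that the following hold.*

*(i) We have $0\le P\le C_1M$. The vectors $T\nabla_{a,b}P$ and $\nabla_\xi P$ have sup norm at most $C_1$ and Euclidean norm at most $C_1\sqrt T$. For directions $d$ in $(a,b)$ and $d'$ in $\xi$,*
$$|\nabla^2P[(d,d')]|\le C_1(\|d\|^2/T+M\|d'\|^2).$$

*(ii) Suppose $a=b$ and $\xi_M<1/2$. Then some $\xi_l\le1$ satisfies $\partial_{\xi_l}P\ge\Phi'(\xi_l)$, or some $a_l\le1$ satisfies $T(\partial_{a_l}+\partial_{b_l})P\ge\Phi'(a_l)$.*

*(iii) If all coordinates hidden at stage $\nu$ are at most $1/4$, then the partial derivatives of $P$ in those coordinates vanish.*

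*Proof.* Part (i) is checked in Appendix A.

For (ii), suppose first that $\xi_l\in[1/2,1]$ for some $l\le M$. The sum $\sum_if_i\,\partial_{\xi_l}\pi_i$ equals $\sigma'(\xi_l)$ times a difference of two expectations of a variable in $[0,3]$. Hence $\partial_{\xi_l}P\ge\Psi'(\xi_l)-3\sigma'(\xi_l)\ge1$, which suffices.

Otherwise the weights $\pi_i$ are locally constant. Since $\xi_M<1/2$, exactly one of them, say $\pi_i$, equals $1$, and $\xi_i<1/2$. If $a_{i,j}\ge1$ for all $j$, then $k_i\ge2\Phi(1)>1$, so $\partial_{\xi_i}P\ge\Phi'(\xi_i)$. If not, take the first $j$ with $a_{i,j}<1$. Its gate $\sigma(a_{i,j-1})$ equals $1$, and all terms of $k_i$ are nondecreasing. Hence $T(\partial_{a_{i,j}}+\partial_{b_{i,j}})P\ge2\Phi'(a_{i,j})$.

For (iii), let $(i,j)$ correspond to $\nu$, and work in a neighborhood of the point. The weights $\pi_{i'}$ with $i'>i$ vanish, and the others do not depend on hidden coordinates. The functions $f_{i'}$ with $i'<i$ contain no hidden coordinate.

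By the parities of $J^a_\nu$ and $J^b_\nu$, any term of $k_i$ that contains a hidden coordinate has a hidden coordinate in its gate, so it vanishes. At most $j+1\le T/4$ terms remain. Thus $k_i\le1/2$ and $\sigma(k_i)=0$. Finally, $\Psi'$ vanishes at the hidden coordinates of $\xi$. ∎

### 3.3 The Hard Function

Set $K=8C_1$ and $R=200C_1\sqrt T$. For $\mathbf z=(z,z')\in Z^2$, write
$$\rho(z)=(a,b,v_+,v_-),\qquad\rho(z'/T)=(\xi,\xi',v'_+,v'_-).$$
With $H(\mathbf z)=\omega(z)+T\omega(z'/T)$, define
$$G_\gamma(\mathbf z)=-TP(a,b,\xi)+\tfrac K2(v_+^2-v_-^2)+\tfrac{TK}2\big((v'_+)^2-(v'_-)^2\big)+\gamma H(\mathbf z).$$

Up to additive constants, $G_\gamma$ has the form (3) as a function of $z$, with $p=-TP$. Likewise $G_\gamma/T$ has that form as a function of $z'/T$, with $p=-P$. In both cases
$$\|\nabla p\|_\infty\le K/8,\qquad\|\nabla p\|\le R/200. \tag{5}$$

Let $A:\mathbb R^D\times\mathbb R^D\to Z^2$ be the linear isometry that applies $u\mapsto(u,u,0,0)/\sqrt2$ to each half of its input. Put $G=G_{1/50}$ and $\bar F=G\circ A$.

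**Lemma 3.3.** *There are numerical constants $C_2$ and $\gamma_*$ such that the following hold.*

*(i) The functions $G$, $G_{\gamma_*}$ and $G-G_{\gamma_*}$ are $C_2\sqrt T$-Lipschitz and $C_2$-smooth. If $M=1$, then $G_{\gamma_*}$ is convex.*

*(ii) We have $\bar F(0)-\inf\bar F\le C_1MT$.*

*(iii) If $\xi_M<1/2$ at $Aw$, then $\|\nabla\bar F(w)\|>1/50$.*

*Proof.* Part (i) is checked in Appendix A. Part (ii) holds because the saddles vanish on the range of $A$, and $H$ is minimal at $0$.

For (iii), take the factor of $Z^2$ containing the coordinate given by Lemma 3.2(ii). The gradient of $G$ in that factor is (4), with $\gamma=1/50$, $\zeta=(\nabla p,0,0)$ and $v$ of the form $(u,u,0,0)$. For some $l$, we have $u_l\le1$ and $\zeta^\top(e_l,e_l,0,0)\le-\Phi'(u_l)$. It suffices to find a large component of (4) along a direction in the range of $A$.

If $\|v\|\ge R/2$, the component along $v/\|v\|$ is at least $R/100-R/200\ge1$.

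Otherwise $1/n>1/2$, and by (5) the coefficient of $v$ in the last expression of (4) lies in $[3/200,1/40]$. Take the inner product with $(e_l,e_l,0,0)$. It is at most $-1/12+1/20$ if $|u_l|\le1$, and at most $-3/100$ if $u_l<-1$. Hence $\|\nabla\bar F(w)\|\ge3/(100\sqrt2)>1/50$. ∎

### 3.4 Invariant Subspaces

Let $E_l=\operatorname{span}(e_1,\dots,e_l)\subset\mathbb R^D$. Call a subspace $\Gamma\subset\mathbb R^D$ *incoherent* if the projection of every $y\in\Gamma$ on $E_{MT+1}$ has norm at most $\|y\|/(32R)$. Such a subspace will contain the random guesses of the algorithm.

Fix an incoherent $\Gamma$ and set $W_l=E_l+\mathbb Re_{MT+1}+\Gamma$. Then
$$|u_j|\le\|u\|/(16R)\qquad\text{for }u\in W_l\text{ and }l<j\le MT. \tag{6}$$
Indeed, if $y$ is the $\Gamma$-component of $u$, then $u_j=y_j$. The two vectors also agree beyond coordinate $MT+1$, so $\|u\|\ge\|y\|/2$.

Define
$$\begin{aligned}
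\mathcal W_\nu&=W_{J_\nu}\times W_{I_\nu},\\
\mathcal U_\nu&=(W_{J_\nu}\times W_{J_\nu}\times\mathbb R^2)\times(W_{I_\nu}\times W_{I_\nu}\times\mathbb R^2),\\
\mathcal V_\nu&=(W_{J^a_\nu}\times W_{J^b_\nu}\times\mathbb R^2)\times(W_{I_\nu}\times W_{I_\nu}\times\mathbb R^2).
\end{aligned}$$
These spaces increase with $\nu$. Whenever the indices are defined, they satisfy
$$A\mathcal W_\nu\subset\mathcal U_\nu,\qquad A^\top\mathcal U_\nu\subset\mathcal W_\nu,\qquad\mathcal U_\nu\subset\mathcal V_\nu\subset\mathcal U_{\nu+1}. \tag{7}$$

**Lemma 3.4.** *Let $\bar{\mathbf z}\in\mathcal V_\nu$ and $\gamma\in\mathbb R$, and let $q$ be continuously differentiable. Then $\mathcal V_\nu$ contains $\nabla G_\gamma(\bar{\mathbf z})$ and every global minimizer of $\frac12\|\mathbf z-\bar{\mathbf z}\|^2+q(G_\gamma(\mathbf z))$.*

*Proof.* At $\bar{\mathbf z}$, the hidden coordinates of $(a,b,\xi)$ are at most $1/16$ by (6). The first claim follows from Lemma 3.2(iii) and (4).

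At a minimizer, fix one factor of $Z^2$ and apply Lemma 3.1 to the other, in the variable $z$ or $z'/T$. This gives $v_\circ=u-\eta\nabla p(v_\circ)$, where $u$ is a multiple of the corresponding part of $\bar{\mathbf z}$.

By (5), $\|u\|\le2R$. By (6), the hidden coordinates of $u$ are at most $1/8$ in absolute value. The same bound holds for $\eta\nabla p$ by (5). So all hidden coordinates of $(a,b,\xi)$ are at most $1/4$ at the minimizer.

Lemma 3.2(iii) now shows that $\nabla p$ vanishes on the hidden coordinates, in both factors. Since each factor of the minimizer is a multiple of the corresponding $v$, the minimizer lies in $\mathcal V_\nu$. ∎

## 4 Lower Bounds for Compositions

### 4.1 Proof of Theorem 1.1

**Layers.** Let $\theta_s=\Lambda_s/S_t$ for $s\ge t$, and $\theta_s=0$ for $2\le s<t$. For the general claim, set $\tilde G=G$ and $\theta_1=0$. For the convex claim, set $M=1$, $\tilde G=G_{\gamma_*}$ and $\theta_1=\theta_{\tau+1}$. In both cases, $\theta_s\le\Lambda_s/S_t$ for all $s$, and $\sum_s\theta_s\le2$.

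Let $B=\ell/(50e^2\varepsilon)$, and suppose $T\le T_*:=(B/C_2)^2$. Take $X_0=\mathbb R^{2D}$ and $X_1=\dots=X_\tau=Z^2\times\mathbb R$. Define
$$\begin{aligned}
\psi_1(w)&=\big(Aw,\ \theta_1(G-\tilde G)(Aw)/B\big),\\
\psi_s(\mathbf z,y)&=\big(\mathbf z,\ y+\theta_sG(\mathbf z)/B\big)\qquad(2\le s\le\tau),\\
\psi_{\tau+1}(\mathbf z,y)&=y+\theta_{\tau+1}\tilde G(\mathbf z)/B.
\end{aligned}$$
Their composition is $\bar F/B$. By Lemma 3.3(i), $\psi_s$ is $(1+\theta_s)$-Lipschitz and $(C_2\theta_s/B)$-smooth. In the convex case, $\psi_{\tau+1}$ is convex.

**Scaling.** Let $Q_0,\dots,Q_\tau$ be independent uniformly random orthogonal maps of $X_0,\dots,X_\tau$, and let $Q_{\tau+1}=1$. Set
$$\mu_0=\frac{e^2C_2\ell}{S_tB},\qquad\mu_s=\frac{\mu_{s-1}\ell_s}{1+\theta_s},\qquad\varphi_s(x)=\mu_sQ_s\psi_s(Q_{s-1}^\top x/\mu_{s-1}).$$
Then $e^{-2}\prod_{j\le s}\ell_j\le\mu_s/\mu_0\le\prod_{j\le s}\ell_j$. Each $\varphi_s$ is $\ell_s$-Lipschitz, and its smoothness constant is at most
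$$\frac{\ell_s}{\mu_{s-1}}\cdot\frac{C_2\Lambda_s}{S_tB}\le\frac{\ell_s\Lambda_s}{\ell\prod_{j<s}\ell_j}=L_s.$$

The objective is $F(w)=\mu_{\tau+1}\bar F(Q_0^\top w/\mu_0)/B$. By Lemma 3.3(iii),
$$\xi_M<1/2\ \text{ at }AQ_0^\top w/\mu_0\quad\Longrightarrow\quad\|\nabla F(w)\|>\frac{\ell}{50e^2B}=\varepsilon. \tag{8}$$
By Lemma 3.3(ii), its initial gap is at most $\Delta$ provided that
$$MT\le N_*:=\frac{S_t\Delta}{2500e^6C_1C_2\,\varepsilon^2}.$$

If $\min\{T_*,N_*\}<4$, the counts in the theorem are zero for small enough $c$. Otherwise let $T$ be the largest multiple of $4$ not exceeding $\min\{T_*,N_*\}$. In the convex case this gives $MT\ge\min\{T_*,N_*\}/2$. In the general case, take $M=\min\{T,\lfloor N_*/T\rfloor\}$, which gives $MT\ge\min\{N_*,T_*^2\}/4$. It remains to prove the theorem with the count $MT/4$.

**Reduction to spans.** Pull back every vector of $X_s$ by $Q_s^\top$. A call to $\varphi_s$ then becomes a call to $\psi_s$, up to rescaling the vectors and $\kappa$.

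Let $N$ bound the total number of calls. Lemma B.1 provides $N+1$ independent standard Gaussian vectors in each $X_s$. Every vector submitted in $X_s$, including the output, lies in the span of these Gaussians and the earlier answers in $X_s$.

Let $\Gamma$ be the span of all their $\mathbb R^D$-components, and let $\Pi_\Gamma$ be the orthogonal projection on it. The law of $\Gamma$ is rotation invariant, so
$$\mathbb E\sum_{j\le MT+1}\|\Pi_\Gamma e_j\|^2\le\frac{4(\tau+1)(N+1)(MT+1)}D.$$
For large $D$, Markov's inequality shows that the sum is at most $(32R)^{-2}$ with probability at least $9/10$. In that event $\Gamma$ is incoherent. We work on this event from now on.

**Effect of one call.** Say that $(\mathbf z,y)$ lies in a subspace of $Z^2$ if $\mathbf z$ does. We use three facts.

(a) *For $s\ge2$, if the query vectors lie in $\mathcal V_\nu$, so do the answers.* For the value and the gradient-vector product, this follows from the definition of $\psi_s$ and Lemma 3.4. For the minimizer, fix its coordinate $y$ in (2). If $s\le\tau$, $x=(\bar{\mathbf z},\bar y)$ and $\lambda=(\lambda_{\mathbf z},\lambda_y)$, then $\mathbf z$ minimizes
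$$\tfrac12\big\|\mathbf z-\bar{\mathbf z}+\lambda_{\mathbf z}/(1+\kappa)\big\|^2+q(G(\mathbf z))$$
for a polynomial $q$. If $s=\tau+1$, it minimizes $\frac12\|\mathbf z-\bar{\mathbf z}\|^2+q(\tilde G(\mathbf z))$. Lemma 3.4 applies to both problems.

(b) *For $2\le s<t$, the answers are linear combinations of the query vectors.* This holds because $\psi_s$ is the identity.

(c) *For $s=1$, if $x\in\mathcal W_\nu$ and $\lambda\in\mathcal U_\nu$, the answers lie in these spaces.* The function $(G-\tilde G)\circ A$ depends only on the norms of the two halves of its input. Together with (7), this settles the value and the gradient-vector product.

Problem (2) minimizes a function of those two norms plus a positive multiple of the squared distance to
$$\bar w=x-A^\top\lambda_{\mathbf z}/(1+\kappa)\in\mathcal W_\nu.$$
Each half of a minimizer is therefore a multiple of the corresponding half of $\bar w$, unless that half of $\bar w$ is zero. In that case its direction is free, and we let the oracle choose it along $e_{MT+1}$. All other ties are broken by any fixed measurable rule for the maps $\psi_s$.

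**Counting calls.** Fix $m\le t$, and let $\nu$ count the calls made so far to $\psi_m$. We claim that, as long as $\nu<MT/4$, all vectors seen so far lie in
$$\mathcal W_\nu\ \text{ for }X_0,\qquad\mathcal U_\nu\ \text{ for }X_1,\dots,X_{m-1},\qquad\mathcal V_\nu\ \text{ for }X_m,\dots,X_\tau.$$

These subspaces contain the Gaussians, so submitted vectors preserve the claim. Calls to layers after $m$ preserve it by (a). Calls to layers before $m$ preserve it by (b) and (c).

A call to layer $m\ge2$ has its answers in $\mathcal V_\nu\subset\mathcal U_{\nu+1}$, by (a) and (7). A call to layer $m=1$ has its query in $\mathcal W_{\nu+1}\times\mathcal U_{\nu+1}$, so (c) applies at stage $\nu+1$. In both cases the claim holds with $\nu+1$ in place of $\nu$.

Suppose now that some layer $m\le t$ receives fewer than $MT/4$ calls. Then the pulled-back output lies in some $\mathcal W_\nu$, and $I_\nu\le M-1$. By (6), $|\xi_M|\le1/16$ there. By (8), $\|\nabla F(\hat w)\|>\varepsilon$.

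The alternative in the theorem thus has probability at least $9/10$ over the rotations and the randomness of the algorithm. By averaging, the same bound holds for some fixed choice of rotations. ∎

### 4.2 Proof of Theorem 1.2

**Exact calls.** Let $t'=\max\{t,2\}$. A successful algorithm makes the calls counted in Theorem 1.1, applied with $t'$, with probability at least $2/3-1/10$. Since $\varepsilon$ is small for $S_{t'}$, this gives the lower bound.

For the upper bound, apply Lemma 2.2. Take $r_s=\varepsilon/(32S_2)$ for $s<t'$ and $r_s=\varepsilon/(32S_{t'})$ for $s\ge t'$, each rounded down to a power of two.

**Gradient calls.** For the upper bounds, place the identity before $\varphi_1$ and use the same algorithm. Its Moreau step is then explicit. For $t\ge2$, the lower bound follows from that for exact calls.

For $t=1$, consider longer compositions that start with an affine $1$-Lipschitz map $\varphi_0$. The merged map $\varphi_1\circ\varphi_0$ has constants $(\ell_1,L_1)$. A gradient call to it costs two calls to $\varphi_0$ and one call to $\varphi_1$. So any successful algorithm for the original class yields one for the longer class, with the same number of calls to $\varphi_1$. Theorem 1.1, applied to the second layer of the longer class, gives $N_1^{\rm gr}\ge cS_1\Delta/\varepsilon^2$. ∎

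### 4.3 Total Number of Calls

**Corollary 4.1.** *Suppose all the $\ell_t$ equal a common value at least $1$, and all the $L_t$ equal $L>0$. If $\varepsilon$ is small for $S_1$, the optimal total number of exact calls is of order $\tau S_1\Delta/\varepsilon^2$. Gradient descent with ordinary back-propagation attains it. For $1$-Lipschitz maps, this order is $\tau^2L\Delta/\varepsilon^2$.*

*Proof.* The $\Lambda_s$ are nondecreasing, so $S_t\ge S_1/2$ for $t=\lfloor(\tau+1)/2\rfloor+1$. Sum the bound of Theorem 1.1 over the first $t$ layers. The upper bound is the rate of gradient descent. ∎

**Corollary 4.2.** *Consider $F=h\circ f$ with $h$ convex. Suppose that $0<L_h\ell_f^2\le\ell_hL_f$, $\Delta\le\ell_h^2/L_h$ and $\varepsilon^2\le cL_h\ell_f^2\Delta$. The optimal total number of exact calls is of order $L_h\ell_f^2\Delta/\varepsilon^2$.*

*Proof.* Here $S_2=L_h\ell_f^2\le\Lambda_1$ and $S_2\Delta\le\ell^2$. Combine the convex case of Theorem 1.1 with Lemma 2.2. ∎

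Roulet and Harchaoui (2020, Appendix B) state the rate $O(L_h\ell_f^2\ln^2(\varepsilon)/\varepsilon^2)$ for getting close to a nearly stationary point of such a composition. Under the conditions of Corollary 4.2, exact calls remove the logarithms and no further improvement is possible. With gradient calls alone and our stationarity criterion, the term $\ell_hL_f$ cannot be dropped. This follows from Theorem 1.2 with $h$ affine.

**All layers at once.** Suppose $L_{\tau+1}>0$. We have $\sum_{s\ge2}\Lambda_s/S_s\le\chi:=1+\ln(S_2/S_{\tau+1})$. So Lemma 2.2 applies with the radii $\varepsilon/(16\chi S_s)$, rounded down to powers of two. A single run then attains all the exact-call counts of Theorem 1.2 within a factor $O(\chi)$. We do not know whether this factor is necessary.

## 5 Dynamical Systems

We now let every layer carry parameters:
$$F(w_1,\dots,w_\tau)=h(x_\tau),\qquad x_s=\phi_s(w_s,x_{s-1}),\qquad x_0=0.$$
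We assume $F(0)-\inf F\le\Delta$ and the following regularity, for some $L>0$.

- The function $h$ is $1$-Lipschitz and $L$-smooth.
- Each $\phi_s$ is continuously differentiable and $1$-Lipschitz in each argument.
- The gradient $\nabla_x\phi_s$ is $L$-Lipschitz in each argument, and $\nabla_w\phi_s$ is $L$-Lipschitz in $x$.

The curvature of $\phi_s$ in $w$ is unrestricted. Algorithms are as in Sec. 1.1. They may make exact calls to $h$ and to any partial map $\phi_s(\cdot,x)$ or $\phi_s(w,\cdot)$.

**Theorem 5.1.** *Let $\tau\ge2$ and $\varepsilon\le c\min\{\tau\sqrt{L\Delta},1/\sqrt{L\Delta}\}$. The optimal total number of exact calls for this class is of order $\tau^3L\Delta/\varepsilon^2$. It is attained by computing the usual adjoints $\lambda_s$ by gradient back-propagation and updating*
$$w_s^+\in\operatorname*{argmin}_u\big\{\lambda_s^\top\phi_s(u,x_{s-1})+3\tau^2L\|u-w_s\|^2\big\},\qquad s=1,\dots,\tau.$$

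*Proof.* For the upper bound, let $g(u)=\sum_s\lambda_s^\top\phi_s(u_s,x_{s-1})$, with states and adjoints computed at $w$. Put $\delta=\sum_s\|u_s-w_s\|\le\sqrt\tau\|u-w\|$.

The states at $u$ and $w$ differ by at most $\delta$. All adjoints have norm at most $1$, and those at step $s$ differ by at most
$$L\delta+\sum_{j>s}L(\delta+\|u_j-w_j\|)\le(\tau+1)L\delta.$$
Each block of $\nabla F(u)-\nabla g(u)$ therefore has norm at most $(\tau+2)L\delta$. Hence
$$\|\nabla F(u)-\nabla g(u)\|\le3\tau^2L\|u-w\|.$$
Lemma 2.1, with its stopping test, gives $O(\tau^2L\Delta/\varepsilon^2)$ iterations of $O(\tau)$ calls each.

For the lower bound, let $k=\lfloor\tau/2\rfloor$. Consider compositions of $\tau-k+2$ maps, including $h$, where the first has constants $(\sqrt k,0)$ and the others have constants $(1,L)$. From such a composition $\tilde F$, define
$$\phi_s(w,x)=x+\varphi_1(\sqrt k\,w)/k\quad(s\le k),\qquad\phi_s(w,x)=\varphi_{s-k+1}(x)\quad(s>k).$$
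This system satisfies the regularity assumptions. Since $\varphi_1$ is affine,
$$F(w)=\tilde F\Big(k^{-1/2}\sum_{s\le k}w_s\Big).$$
The two objectives thus have the same initial gap, and the same gradient norm at corresponding points. Each call to the system is simulated by one call to the composition.

Apply Theorem 1.1 with $t=\lfloor(\tau-k)/2\rfloor+2$. Then $t\asymp\tau$, $S_t\asymp\tau^2L$ and $\ell^2=k$. Under the condition on $\varepsilon$, each of the first $t$ layers needs at least $c\tau^2L\Delta/\varepsilon^2$ calls. ∎

The optimal method divides the work as proximal back-propagation does (Frerix et al., 2018), with implicit steps on the parameters and explicit steps on the states. On this class, implicit steps on the states improve the worst-case count by at most a numerical factor.

# Appendix

Appendix A proves the derivative bounds used in Sec. 3. Appendix B proves the reduction to spans used in Sec. 4.

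## A Derivative Bounds

**Proof of Lemma 3.2(i).** The $\pi_i$ are probabilities of disjoint events, and they are affine in each parameter $\sigma(\xi_j)$. Hence
$$\sum_i\pi_i\le1,\qquad\sum_i|\partial_j\pi_i|\le C,\qquad\sum_i|\partial_j\partial_l\pi_i|\le C.$$
Using $\|d'\|_1\le\sqrt M\|d'\|$ on the first $M$ coordinates, we obtain
$$\sum_i|\nabla\pi_i^\top d'|\le C\sqrt M\|d'\|,\qquad\sum_i|\nabla^2\pi_i[d']|\le CM\|d'\|^2.$$

Each coordinate of $(a,b)$ occurs in at most one of the $T$ terms of $k_i$. Hence
$$\|\nabla k_i\|_\infty\le C/T,\qquad\|\nabla k_i\|\le C/\sqrt T,\qquad\|\nabla^2k_i\|\le C/T.$$
The bounds on $P$ and its gradient follow, since $\nabla_\xi P$ has at most $M\le T$ nonzero entries. We also get
$$|\nabla f_i^\top(d,d')|\le C(\|d\|/\sqrt T+\|d'\|),\qquad|\nabla^2f_i[(d,d')]|\le C(\|d\|^2/T+\|d'\|^2).$$
The product rule and the inequality $2\sqrt{M/T}\,\|d\|\|d'\|\le\|d\|^2/T+M\|d'\|^2$ give the Hessian bound. ∎

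**Fact A.1.** *For all $z,d,y\in Z$,*
$$\|\nabla\rho(z)d\|^2\le\nabla^2\omega(z)[d]\le\|d\|^2,\qquad|\nabla^3\omega(z)[y,d,d]|\le\frac{3\|y\|}R\,\nabla^2\omega(z)[d].$$

*Proof.* Let $u=\rho(z)/R$ and $\Sigma=\mathrm{Id}-uu^\top$. Then $\nabla\rho=\nabla^2\omega=\Sigma/n$ and $n^{-2}\mathrm{Id}\preceq\Sigma\preceq\mathrm{Id}$, which gives the first claim. Differentiating once more,
$$\nabla^3\omega[y,d,d]=-\frac{2(u^\top d)(y^\top\Sigma d)+(u^\top y)(d^\top\Sigma d)}{n^2R}.$$
Use $|u^\top d|\le n\sqrt{d^\top\Sigma d}$, $|y^\top\Sigma d|\le\|y\|\sqrt{d^\top\Sigma d}$ and $2n+1\le3n$. ∎

**Proof of Lemma 3.3(i).** Write $G_0(z,z')=\mathcal P(\rho(z),\rho(z'/T))$. On the product of the two balls of radius $R$, Lemma 3.2(i) gives
$$\|\nabla_v\mathcal P\|\le CR,\qquad\|\nabla_{v'}\mathcal P\|\le CTR,\qquad|\nabla^2\mathcal P[(d,d')]|\le C(\|d\|^2+MT\|d'\|^2).$$
Thus $G_0$ is $CR$-Lipschitz. The chain rule and Fact A.1 give
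$$|\nabla^2G_0[(d,d')]|\le C_3\Big(\nabla^2\omega(z)[d]+\frac MT\nabla^2\omega(z'/T)[d']\Big)$$
for a numerical constant $C_3$. Since $M\le T$, the function $G_0$ is $C_3$-smooth.

If $M=1$, the right side equals $C_3\nabla^2H[(d,d')]$, so $G_{\gamma_*}$ is convex for $\gamma_*=C_3$. Finally, $H$ is $\sqrt2R$-Lipschitz and $1$-smooth. The remaining bounds follow from $G_\gamma=G_0+\gamma H$. ∎

## B Helper Lemma

The following argument exposes the rotations one direction at a time. A related reduction for matrix-vector queries appears in Chewi et al. (2023).

**Lemma B.1.** *Run an algorithm with at most $N$ calls on the randomly rotated instance of Sec. 4.1, and pull back all vectors of $X_s$ by $Q_s^\top$. The run can be coupled with independent standard Gaussian vectors, $N+1$ in each of $X_0,\dots,X_\tau$, so that the following holds almost surely. Each vector submitted in $X_s$, including the output, lies in the span of the Gaussians of $X_s$ and the earlier answers in $X_s$.*

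*Proof.* Fix the random seed of the algorithm. Let $V_s$ be the span of the pulled-back vectors seen so far in $X_s$, and expose $Q_s$ only on $V_s$. We maintain the following property: given everything exposed, the $Q_s$ are independent and uniform among the orthogonal extensions of their exposed parts.

A submitted vector is determined by the exposed data. Suppose it has a nonzero component orthogonal to $Q_sV_s$. The pull-back of that component, once normalized, is uniform on the unit sphere of $V_s^\perp$. Generate it by projecting the next unused Gaussian of $X_s$ on $V_s^\perp$ and normalizing.

The pulled-back answers are determined by the pulled-back query. Suppose one has a nonzero component orthogonal to $V_s$. The image of that normalized component under $Q_s$ is uniform on the unit sphere of $(Q_sV_s)^\perp$. Generate it with fresh randomness.

Each step conditions a uniform orthogonal map on the image or preimage of one already determined vector, so it preserves the property. At the end, complete the $Q_s$ uniformly. By construction, $V_s$ always lies in the span of the Gaussians used and the answers received. Each call submits at most one vector in each space, so $N+1$ Gaussians per space suffice. ∎
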